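# The Exact Minimax Regret of Linear and Multi-Index Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on the unit ball of $\mathbb R^d$ whose outcomes depend on the action through a fixed number of unknown linear forms. Linear, logistic and multinomial logistic bandits are the standard examples. Even in the linear case, the minimax regret has been known only up to a constant factor. We determine it exactly as $d\to\infty$. Over $T=\tau d^2$ rounds, the optimal regret is $(V_\tau+o(1))d^2$, where $V_\tau$ is the value of a deterministic control problem driven by the Fisher information of the model. This covers the burn-in as well as the $\sqrt T$ regime, and it is attained with $O(d)$ operations per round.

For the linear bandit with unit Gaussian noise we solve the control problem. The minimax regret is $(c_*+o(1))d\sqrt T$ whenever $T/d^2\to\infty$, with an explicit constant $c_*\approx1.0935$. If the horizon is unknown, the optimal constant is $\sqrt2$.

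## 1 Introduction

In a multi-index bandit, the learner selects in round $t$ a vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It then sees an outcome $y_t$ whose law depends on $\theta x_t$, where $\theta\in\mathbb R^{K\times d}$ is unknown. For a known reward function $r$, its regret is

$$\mathrm{Reg}_T(\theta):=T\max_{\|x\|\le1}r(\theta x)-\mathbb E\sum_{t=1}^T r(\theta x_t).$$

The basic instance is the linear bandit, where $K=1$, $r(z)=z$ and $y_t\sim N(\theta x_t,1)$. Its minimax regret over $\|\theta\|\le1$ has order $d\sqrt T$ for $T\ge d^2$. This rate does not say how much to explore at each time, which parameters are hardest, or whether knowing the horizon helps. Those questions depend on the constant.

**Related work.** Rusmevichientong and Tsitsiklis (2010) proved that the Bayes regret on the sphere has order $d\sqrt T$. Their lower bound uses a Gaussian prior and balances exploration orthogonal to the posterior mean against estimation error. We use both ideas. Lattimore and Szepesvári (2020, Theorem 24.2) give the minimax lower bound $d\sqrt T/(16\sqrt3)$. Optimistic algorithms match this rate up to a logarithm (Abbasi-Yadkori et al., 2011). Zhang, Hadiji and Combes (2025) match it up to a universal constant by first estimating $\|\theta\|$, a step that we also use.

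For logistic bandits, Faury et al. (2020) and Abeille et al. (2021) showed how the curvature of the link enters the regret, and separated a transitory regime from a permanent one. Amani and Thrampoulidis (2021) and Zhang and Sugiyama (2023) treat the multinomial model. Rajaraman et al. (2024) bound the learning curve of ridge bandits from above and below by two different differential equations. None of these results identifies a constant.

**Main contributions.** We give matching upper and lower bounds, including the constant, as $d\to\infty$.

- For exponential-family outcomes, the optimal regret over $\tau d^2$ rounds is $(V_\tau(\theta\theta^\top)+o(1))d^2$ for every $\tau>0$ (Theorems 3 and 4). The learner does not need to know $\theta\theta^\top$. For $K=1$ and a monotone reward, $V_\tau$ has an explicit formula (Proposition 5).
- For the linear bandit, the minimax regret is $(c_*+o(1))d\sqrt T$ (Theorem 6), where
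$$c_*^2=\max_{0\le\beta<1}\;2(1-\beta)\left(\frac{\beta^3}{1-\beta^2}+\frac{\arcsin\beta}{\sqrt{1-\beta^2}}-\beta\right).\tag{1}$$
- If one algorithm must serve all horizons, the constant becomes $\sqrt2$ (Theorem 7).

| Reference | Criterion | Lower bound | Upper bound |
|---|---|---|---|
| Rusmevichientong and Tsitsiklis (2010) | Bayes | $0.006$ | $O(1)$ |
| Abbasi-Yadkori et al. (2011) | minimax, all horizons | – | $O(\log T)$ |
| Lattimore and Szepesvári (2020) | minimax | $0.036$ | – |
| Zhang, Hadiji and Combes (2025) | minimax | $\Omega(1)$ | $O(1)$ |
| **Theorem 6** | minimax | $c_*-o(1)$ | $c_*+o(1)$ |
| **Theorem 7** | minimax, all horizons | $\sqrt2-o(1)$ | $\sqrt2+o(1)$ |

*Table 1: Regret of the linear bandit on the unit ball, divided by $d\sqrt T$.*

**Other exact results.** Sharp constants are classical for instance-dependent logarithmic regret (Lai and Robbins, 1985; Graves and Lai, 1997). In the $\sqrt T$ regime, Keskin and Zeevi (2014) obtain lower bounds for pricing from the van Trees inequality, without a sharp constant. Wang and Janson (2021) compute the constant of one adaptive controller. A recent preprint (arXiv:2612.11287) studies sharp constants when the optimal policy is uninformative. Harvey et al. (2020) separate known from unknown horizons for two experts.

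Describing high-dimensional estimation by an overlap is standard for non-adaptive random designs (Barbier et al., 2019). Our lower bound has to hold for every adaptive design.

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order, $A^+$ for the pseudo-inverse and $I$ for the identity. The letter $C$ denotes constants that do not depend on $d$.

**Framework.** Actions may depend on past outcomes and on internal randomness. Given $z=\theta x_t$, the outcome $y_t\in\mathbb R^K$ has density $\exp(\langle y,z\rangle-b(z))$ with respect to a fixed measure. Its mean is $\nabla b(z)$, and its covariance is the Fisher information $F(z):=\nabla^2b(z)$.

The best reward depends only on the Gram matrix $\Gamma=\theta\theta^\top$. It equals

$$r_*(\Gamma):=\max\{r(z):zz^\top\preceq\Gamma\}=\max_{\|a\|\le1}r(\Gamma^{1/2}a).$$

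**Assumptions.**

- The integer $K$ and the functions $b$ and $r$ are known and do not depend on $d$.
- The function $b$ is finite on $\mathbb R^K$, and $F$ is positive definite, bounded and Lipschitz.
- The reward $r$ is Lipschitz.

These hold for the linear bandit, where $b(z)=z^2/2$. They also hold for logistic and multinomial logistic bandits, where $b(z)=\log(1+\sum_k\exp z_k)$ and $r$ is an affine function of $\nabla b$.

**The problem-dependent value $V_\tau$.** Fix $\Gamma\succ0$. For $\Lambda\succeq0$, define

$$Q(\Lambda):=\Gamma-(\Gamma^{-1}+\Lambda)^{-1}.$$

This map is increasing in the Loewner order and $\|\Gamma\|^2$-Lipschitz.

A *plan* $\pi$ is a right-continuous step function $s\mapsto(z(s),e(s))\in\mathbb R^K\times[0,1]$ on $[0,\infty)$ with finitely many steps. It is *feasible* if, for all $s$,

$$z(s)z(s)^\top\preceq(1-e(s))\,Q(\Lambda(s)),\qquad\text{where }\Lambda(s):=\int_0^s e(s')F(z(s'))\,ds'.\tag{2}$$

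The cost of a plan and the value of the problem are

$$J_\tau(\pi):=\int_0^\tau\big(r_*(\Gamma)-r(z(s))\big)ds,\qquad V_\tau(\Gamma):=\inf_{\pi\text{ feasible}}J_\tau(\pi).$$

One unit of time stands for $d^2$ rounds. The learner spends a fraction $e$ of its squared norm on new directions and uses the rest to steer $\theta x$ to $z$. The matrix $\Lambda$ is the information collected so far, and $Q(\Lambda)$ is the part of $\Gamma$ that has been learned.

## 3 Algorithm and Regret Analysis

We first show that every feasible plan can be executed. We then show that no algorithm does better than a mixture of feasible plans.

### 3.1 Probing Routine

Our first routine perturbs a base action in random directions, as in simultaneous-perturbation gradient estimation (Spall, 1992).

> **Algorithm 1: Probe$(u,e,\ell)$**, for $\|u\|^2\le1-e$
>
> 1. Let $\Pi$ be the projection on $u^\perp$, with $\Pi=I$ if $u=0$. Let $N=\lceil\ell d^2/2\rceil$.
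> 2. For $i=1,\dots,N$, draw a uniform unit vector $v_i$ in the range of $\Pi$. Play $u+\sqrt e\,v_i$ and $u-\sqrt e\,v_i$, and observe $y_i^+$ and $y_i^-$.
> 3. Return $G=\frac{\sqrt e}{d}\sum_i(y_i^+-y_i^-)v_i^\top$.

**Lemma 1.** *Let $H=\ell eF(\theta u)$ and $\Xi=G-H\theta\Pi$. For every fixed vector $w$,*

$$\mathbb E\|\Xi w\|^2\le C\|w\|^2/d\qquad\text{and}\qquad\mathbb E\|\Xi\Xi^\top-H\|\le Cd^{-1/2}.$$

*Here $C$ depends only on the model, on $\ell$ and on a bound on $\|\theta\|$.*

The proofs for this subsection and the next are in Appendix A.

### 3.2 Tracking Routine

Write a feasible plan on $[0,\tau)$ as steps $(z_j,e_j)$ of lengths $\ell_j$, for $j=1,\dots,m$.

> **Algorithm 2: Track$(\Gamma,\pi)$**
>
> Set $G_0=0$ and $\Lambda_0=0$. For $j=1,\dots,m$:
>
> 1. Compute $M=(\Gamma^{-1}+\Lambda_{j-1})^{-1}G_{j-1}$.
> 2. Let $u_j$ be the projection of $M^\top Q(\Lambda_{j-1})^+z_j$ on the ball of radius $\sqrt{1-e_j}$.
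> 3. Set $H_j=\ell_je_jF(z_j)$ and $\Lambda_j=\Lambda_{j-1}+H_j$.
> 4. Set $G_j=G_{j-1}+\mathrm{Probe}(u_j,e_j,\ell_j)+H_jz_ju_j^\top/\|u_j\|^2$. The last term is zero if $u_j=0$.

The last term restores the component of $\theta$ along $u_j$, which Probe does not estimate. Each round takes $O(Kd)$ operations. The plan is chosen offline and does not depend on $d$.

**Proposition 2.** *Let $\pi$ be feasible for $\Gamma\succ0$, and let $\theta_d\in\mathbb R^{K\times d}$ satisfy $\theta_d\theta_d^\top\to\Gamma$. Then Algorithm 2 has $\mathrm{Reg}_{\lfloor\tau d^2\rfloor}(\theta_d)/d^2\to J_\tau(\pi)$.*

### 3.3 Regret Analysis

Two short calls to Probe estimate the Gram matrix, so it need not be known.

**Theorem 3.** *Let $\tau,\varepsilon>0$ and let $\mathcal G$ be a compact set of positive definite matrices. There is an algorithm such that*

$$\limsup_{d\to\infty}\ \sup_{\theta:\ \theta\theta^\top\in\mathcal G}\left(\frac{\mathrm{Reg}_{\lfloor\tau d^2\rfloor}(\theta)}{d^2}-V_\tau(\theta\theta^\top)\right)\le\varepsilon.$$

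The matching lower bound holds even if the learner knows the Gram matrix to within $d^{-1/4}$. Let

$$\Theta_d(\Gamma):=\{\theta:\|\theta\theta^\top-\Gamma\|\le d^{-1/4}\}.$$

**Theorem 4.** *Let $\Gamma\succ0$ and $\tau>0$. There is a constant $C$ such that, for all large $d$ and every algorithm,*

$$\sup_{\theta\in\Theta_d(\Gamma)}\mathrm{Reg}_{\lfloor\tau d^2\rfloor}(\theta)\ge\big(V_\tau(\Gamma)-Cd^{-1/4}\big)d^2.$$

By Proposition 2 and Theorem 4, the minimax regret over $\Theta_d(\Gamma)$ is $(V_\tau(\Gamma)+o(1))d^2$. Theorem 3 is proved in Appendix A and Theorem 4 in Appendix B.

#### 3.3.1 Proof Sketch of Theorem 4

A direct Cramér–Rao bound credits the learner with information from its whole action, including the part used for exploitation. It therefore misses the factor $e$ in (2). We have to show that exploiting teaches almost nothing.

Draw $\theta$ from a Gaussian prior. The posterior mean is a martingale bounded in $L^2$, so about $\sqrt d$ snapshots approximate its path on average. Their rows span only $O(\sqrt d)$ dimensions, and exploitation takes place inside this span.

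We apply the Cramér–Rao inequality to the posterior, separately for each history, in the directions orthogonal to the span. Only the exploring part of each action contributes there. It follows that the realised actions nearly form a feasible plan.

#### 3.3.2 Single-Index Models

For $K=1$, the control problem reduces to choosing the amount of information $\bar\lambda$ at which to stop exploring.

**Proposition 5.** *Let $K=1$ and $\Gamma=S^2$, and let $r$ be nondecreasing. Put $\bar r=r\big(\sqrt{Q(\bar\lambda)}\big)$. Then*

$$V_\tau(S^2)=\inf_{\bar\lambda\ge0}\left\{\tau\big(r(S)-\bar r\big)+\int_0^{\bar\lambda}\ \inf_{z^2<Q(\lambda)}\frac{\bar r-r(z)}{F(z)\,(1-z^2/Q(\lambda))}\,d\lambda\right\}.$$

The proof is in Appendix C. For the logistic bandit, with sigmoid $\mu$ and $\kappa_*=1/\mu'(S)$, we deduce there that

$$d^2\,V_{T/d^2}(S^2)\le5d\sqrt{\frac{T}{S\kappa_*}}+\frac{2d^2}{S}.\tag{3}$$

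Thus, in high dimension and for large $S$, the leading term is smaller than the rate $d\sqrt{T/\kappa_*}$ of Abeille et al. (2021) by a factor of order at least $\sqrt S$.

### 3.4 The Linear Bandit with Known and Unknown Horizon

For the linear bandit with $\Gamma=1$, write $W(\tau):=V_\tau(1)$ and $\rho(\lambda):=\sqrt{\lambda/(1+\lambda)}$. Proposition 5 gives

$$W(\tau)=\min_{0\le\beta<1}\{\tau(1-\beta)+\Phi(\beta)\},\qquad\Phi(\beta):=\frac12\left(\frac{\beta^3}{1-\beta^2}+\frac{\arcsin\beta}{\sqrt{1-\beta^2}}-\beta\right).\tag{4}$$

Here $\rho$ is the cosine between the current estimate and $\theta$. While $\rho<\beta$, the optimal control puts weight $\rho/(\beta+\sqrt{\beta^2-\rho^2})$ on the estimated direction and explores with the rest. It commits once $\rho$ reaches $\beta$. Appendix C shows that $\sup_\tau W(\tau)/\sqrt\tau$ is the constant $c_*$ in (1).

**Theorem 6.** *In the linear bandit, if $d\to\infty$ and $T/d^2\to\infty$, then*

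$$\inf_{\rm algorithms}\ \sup_{\|\theta\|\le1}\frac{\mathrm{Reg}_T(\theta)}{d\sqrt T}\longrightarrow c_*.$$

*The upper bound holds uniformly over $T\ge d^2$.*

Evaluating (1) numerically gives $c_*\approx1.0935$, at $\beta\approx0.967$ and $\tau\approx280$. The hardest parameters therefore have norm about $17d/\sqrt T$. In contrast, $W(\tau)/\sqrt\tau\to1$ as $\tau\to\infty$. The minimax constant is thus strictly larger than the long-run constant at a fixed signal strength.

**Theorem 7.** *In the linear bandit,*

$$\lim_{d\to\infty}\ \inf_{\rm algorithms}\ \sup_{T\ge1}\ \sup_{\|\theta\|\le1}\frac{\mathrm{Reg}_T(\theta)}{d\sqrt T}=\sqrt2.$$

Both theorems are proved in Appendix D. They allow arbitrarily small signals and arbitrarily long horizons, so their upper bounds need an argument separate from Theorem 3.

## 4 Conclusion

In high dimension, the optimal regret of a multi-index bandit on the ball is the value of a deterministic control problem. For the linear bandit, this yields the minimax constant and the exact price of not knowing the horizon, a factor $\sqrt2/c_*\approx1.29$. The results are asymptotic in $d$ and use the symmetry of the ball. We do not determine the minimax constant in a fixed dimension or on other action sets.

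# Appendix

- Appendix A: Analysis of Algorithms 1 and 2
- Appendix B: Proof of Theorem 4
- Appendix C: Computing the Value
- Appendix D: Proofs of Theorems 6 and 7

## A Analysis of Algorithms 1 and 2

### A.1 Proof of Lemma 1

Let $\eta_i=y_i^+-y_i^-$. The natural parameters stay in a bounded set, so $\mathbb E[\|\eta_i\|^4\mid v_i]\le C$. Since $F$ is bounded and Lipschitz,

$$\mathbb E[\eta_i\mid v_i]=2\sqrt e\,F(\theta u)\theta v_i+O(\|\theta v_i\|^2),\qquad\mathbb E[\eta_i\eta_i^\top\mid v_i]=2F(\theta u)+O(\|\theta v_i\|).$$

We also have $\mathbb Ev_iv_i^\top=\Pi/\operatorname{rank}\Pi$ and $\mathbb E\|\theta v_i\|^4\le Cd^{-2}$.

**Step 1: The mean.** For a unit vector $w$, Cauchy–Schwarz gives $\mathbb E[\|\theta v_i\|^2|\langle v_i,w\rangle|]\le Cd^{-3/2}$. As $N/d=O(d)$ and $2N/(d\operatorname{rank}\Pi)=\ell+O(1/d)$, we get

$$\|\mathbb EG-H\theta\Pi\|\le Cd^{-1/2}.$$

It therefore suffices to prove both claims with $\Xi$ replaced by

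$$G-\mathbb EG=\frac{\sqrt e}d\sum_iA_i,\qquad A_i:=\eta_iv_i^\top-\mathbb E\eta_iv_i^\top.$$

**Step 2: The fluctuations.** We have $\mathbb E\|A_iw\|^2\le C\|w\|^2/d$. Independence gives the first claim.

For the second, expand $\frac e{d^2}\sum_{i,j}A_iA_j^\top$. Since $\|\mathbb E\eta_iv_i^\top\|=O(1/d)$, we have $\mathbb EA_iA_i^\top=2F(\theta u)+O(d^{-1/2})$. The diagonal part thus has mean $H+O(d^{-1/2})$, and its variance is $O(N/d^4)$.

The terms $A_iA_j^\top+A_jA_i^\top$ with $i<j$ are centred and mutually uncorrelated. Conditioning on $A_j$ shows that each has second moment $O(1/d)$. The off-diagonal part therefore has second moment $O(N^2/d^5)=O(1/d)$. ∎

### A.2 Proof of Proposition 2

All limits are in probability. We prove by induction that $\Xi_j:=G_j-\Lambda_j\theta$ satisfies

$$\Xi_j\theta^\top\to0,\qquad\Xi_j\Xi_j^\top\to\Lambda_j.\tag{5}$$

This is trivial for $j=0$. Assume it for $j-1$.

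**Step 1: The base action reaches its target.** Write $\Lambda=\Lambda_{j-1}$, $R=(\Gamma^{-1}+\Lambda)^{-1}$ and $Q=Q(\Lambda)$. Then $Q=\Gamma\Lambda R=R\Lambda\Gamma$. By (5),

$$\theta M^\top\to\Gamma\Lambda R=Q,\qquad MM^\top\to R(\Lambda\Gamma\Lambda+\Lambda)R=Q.$$

Feasibility at the start of step $j$ implies that $z_j$ lies in the range of $Q$ and that $z_j^\top Q^+z_j\le1-e_j$. Since $\|M^\top Q^+z_j\|^2\to z_j^\top Q^+z_j$, the projection moves this vector by a vanishing amount. Hence $\theta u_j\to z_j$.

**Step 2: The induction continues.** If $z_j=0$, then $u_j=0$ and $\Pi=I$. Otherwise $\|u_j\|\ge\|\theta u_j\|/\|\theta\|$ is bounded away from zero in probability, and

$$\theta(I-\Pi)-z_ju_j^\top/\|u_j\|^2=(\theta u_j-z_j)u_j^\top/\|u_j\|^2\to0.$$

In both cases $\|\Xi_j-\Xi_{j-1}-\Xi\|\to0$, where $\Xi$ is the error of Lemma 1 for this call. Apply that lemma conditionally on the past, with $w$ ranging over the rows of $\theta$ and $\Xi_{j-1}$. This gives $\Xi\theta^\top\to0$, $\Xi\Xi_{j-1}^\top\to0$ and $\Xi\Xi^\top\to H_j$, which proves (5).

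**Step 3: The regret.** Uniformly over the rounds of step $j$,

$$\mathbb E|r(\theta x_t)-r(z_j)|\le C\,\mathbb E\|\theta u_j-z_j\|+Cd^{-1/2}.$$

The right side vanishes by bounded convergence. Step $j$ lasts $\ell_jd^2+O(1)$ rounds, and $r_*$ is continuous. Summing over $j$ proves the result. ∎

### A.3 Repairing a Plan

Call a plan *$\delta$-feasible* if $zz^\top\preceq(1-e)(Q(\Lambda)+\delta I)$ on $[0,\tau)$.

**Lemma 8.** *Fix $\Gamma\succ0$ and $\tau$. There is a constant $C$ such that every $\delta$-feasible plan $\pi$ can be turned into a feasible plan $\pi'$ with $J_s(\pi')\le J_s(\pi)+C\delta$ for all $s\le\tau$.*

*Proof.* Set $\pi=(0,0)$ from time $\tau$ on, so that $\|\Lambda\|\le\tau\sup\|F\|$. Let $A_h=\Gamma^{-1}+\Lambda+hF(0)$. There is a constant $c>0$ such that, for $\eta\in[0,1]$,

$$Q(\Lambda+\eta F(0))-Q(\Lambda)=\int_0^\eta A_h^{-1}F(0)A_h^{-1}dh\succeq c\eta I.$$

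If $\delta\le c$, let $\pi'$ use $(z,e)=(0,1)$ for a time $\delta/c$ and then follow $\pi$. This plan is feasible. In particular $zz^\top\preceq\Gamma$ throughout, so the cost rate of $\pi$ is nonnegative. The cost therefore increases by at most $(r_*(\Gamma)-r(0))\delta/c$.

If $\delta>c$, take $\pi'\equiv(0,0)$. Since $\|z\|^2\le\|\Gamma\|+\delta$ and $r$ is Lipschitz, the cost increases by at most $C\sqrt{\|\Gamma\|+\delta}\le C'\delta$. ∎

### A.4 Proof of Theorem 3

**Step 1: Finitely many plans suffice.** A plan that is feasible for $\Gamma'$ is $\delta$-feasible for $\Gamma$, with $\delta\to0$ uniformly over plans as $\Gamma'\to\Gamma$. By Lemma 8 and the continuity of $r_*$, we have $V_\tau(\Gamma)\le V_\tau(\Gamma')+\varepsilon$ for $\Gamma'$ near $\Gamma$.

For each $\Gamma\in\mathcal G$, choose an $\varepsilon$-optimal plan $\pi_\Gamma$. Proposition 2 holds along every sequence. Hence there is $h_\Gamma>0$ such that, for all large $d$ and all $\theta$ with $\|\theta\theta^\top-\Gamma\|\le3h_\Gamma$, the regret of Track$(\Gamma,\pi_\Gamma)$ is at most $(V_\tau(\theta\theta^\top)+3\varepsilon)d^2$. Cover $\mathcal G$ by finitely many balls with centres $\Gamma$ and radii $h_\Gamma$.

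**Step 2: Selecting a plan.** Call Probe$(0,1,\varepsilon)$ twice, with outputs $G'$ and $G''$. Set

$$\hat\Gamma=\varepsilon^{-2}F(0)^{-1}G'G''^\top F(0)^{-1}.$$

By Lemma 1 and independence, $\hat\Gamma-\theta\theta^\top\to0$ in probability, uniformly over $\theta\theta^\top\in\mathcal G$.

Run Track on the remaining rounds with the first centre satisfying $\|\hat\Gamma-\Gamma\|\le2h_\Gamma$, or with any centre if there is none. With probability tending to one, such a centre exists and lies within $3h_\Gamma$ of $\theta\theta^\top$.

The two probes cost at most $C\varepsilon d^2+O(1)$, with $C$ independent of $\varepsilon$. Stopping Track early cannot increase its regret. Rescaling $\varepsilon$ completes the proof. ∎

## B Proof of Theorem 4

We prove a stronger statement, which allows weak signals and treats all horizons together. Theorem 4 is the case $D=d^2$ and $s=\tau$.

**Proposition 9.** *Fix $\Gamma\succ0$ and $\tau>0$. Let $D\ge d^2$, and suppose that the outcomes follow an exponential family with cumulant function $(d^2/D)\,b$. Plans are still defined with $F=\nabla^2b$. For all large $d$ and every algorithm, there is a random feasible plan $\pi'$ such that, for all $s\le\tau$,*

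$$\sup_{\theta\in\Theta_d(\Gamma)}\frac{\mathrm{Reg}_{\lfloor sD\rfloor}(\theta)}D\ge\mathbb EJ_s(\pi')-Cd^{-1/4}.$$

*Neither $C$ nor the threshold on $d$ depends on $D$ or on the algorithm.*

*Proof.* Let $T=\lceil\tau D\rceil$. Draw the columns of $\theta$ independently from $N(0,\Gamma/d)$, so that

$$\mathbb E\|\theta\theta^\top-\Gamma\|^2\le C/d.\tag{6}$$

Let $\mathcal F_t$ be generated by the internal randomness and by $y_1,\dots,y_t$. Let $M_t=\mathbb E[\theta\mid\mathcal F_t]$. The posterior density given $\mathcal F_m$ is proportional to $\exp(-U_m)$, where

$$U_m(\theta)=\frac d2\operatorname{tr}(\theta^\top\Gamma^{-1}\theta)+\sum_{t\le m}\Big(\frac{d^2}Db(\theta x_t)-\langle y_t,\theta x_t\rangle\Big).$$

**Step 1: Extracting a plan.** Let $L=\lceil\sqrt d\rceil$ and $n=\lceil T/L\rceil$. Split the rounds into at most $L$ blocks of length at most $n$. Let $\underline t=n\lfloor(t-1)/n\rfloor$ be the start of the block containing $t$. Let $P_t$ be the projection on the row space of the snapshot $M_{\underline t}$. Define

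$$z_t=M_{\underline t}\,x_t,\qquad e_t=1-\|P_tx_t\|^2.$$

Since $z_t=M_{\underline t}P_tx_t$, we have

$$z_tz_t^\top\preceq(1-e_t)M_{\underline t}M_{\underline t}^\top.\tag{7}$$

Let $\pi$ equal $(z_t,e_t)$ on $[(t-1)/D,t/D)$ for $t\le T$, and $(0,0)$ afterwards. Let $\Lambda(\cdot)$ be its information, as in (2).

**Step 2: The plan follows the true indices.** The Brascamp–Lieb inequality (1976) implies that a density proportional to $\exp(-U)$ with $\nabla^2U\succeq aI$ has covariance at most $I/a$. Here $a=d/\|\Gamma\|$. As $x_t$ is $\mathcal F_{t-1}$-measurable,

$$\mathbb E\|(\theta-M_{t-1})x_t\|^2\le K\|\Gamma\|/d.$$

Martingale increments are orthogonal, so

$$\sum_{t\le T}\mathbb E\|M_{t-1}-M_{\underline t}\|_F^2\le n\,\mathbb E\|\theta\|_F^2=n\operatorname{tr}\Gamma.$$

Together these give $\frac1T\sum_t\mathbb E\|\theta x_t-z_t\|^2\le Cd^{-1/2}$. By Cauchy–Schwarz,

$$\Delta_0:=\frac1D\sum_{t\le T}\|\theta x_t-z_t\|\quad\text{satisfies}\quad\mathbb E\Delta_0^2\le Cd^{-1/2}.\tag{8}$$

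**Step 3: A Cramér–Rao bound for each history.** Fix a block start $m$, and write $\mathbb E_m$ for the expectation given $\mathcal F_m$. The rows of the snapshots $M_{\underline t}$ with $t\le m$ span at most $KL$ dimensions. Choose orthonormal vectors $v_1,\dots,v_{d'}$ orthogonal to them, where $d'=d-KL$. Then

$$\sum_i\langle x_t,v_i\rangle^2\le e_t\qquad\text{for all }t\le m.\tag{9}$$

Let $\xi_i=\nabla U_m(\theta)v_i\in\mathbb R^K$. The posterior has Gaussian tails and $\nabla U_m$ is Lipschitz, so we may integrate by parts. This gives $\mathbb E_m[(\theta-M_m)v_i\,\xi_i^\top]=I$ and

$$\mathbb E_m[\xi_i\xi_i^\top]=d\,\Gamma^{-1}+\frac{d^2}D\sum_{t\le m}\langle x_t,v_i\rangle^2\,\mathbb E_mF(\theta x_t)=:H_i.$$

The second-moment matrix of $(\theta-M_m)v_i-H_i^{-1}\xi_i$ is positive semidefinite. Hence $\operatorname{Cov}(\theta v_i\mid\mathcal F_m)\succeq H_i^{-1}$.

Put $\bar\Lambda=\frac1D\sum_{t\le m}e_t\,\mathbb E_mF(\theta x_t)$. By (9), $\sum_iH_i\preceq d^2(\Gamma^{-1}+\bar\Lambda)$. Operator convexity of the inverse now yields

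$$\mathbb E_m[\theta\theta^\top]-M_mM_m^\top\succeq\sum_iH_i^{-1}\succeq d'^2\Big(\sum_iH_i\Big)^{-1}\succeq\frac{d'^2}{d^2}(\Gamma^{-1}+\bar\Lambda)^{-1}.\tag{10}$$

**Step 4: The plan is nearly feasible.** Since $F$ is Lipschitz, $\|\bar\Lambda-\Lambda(m/D)\|\le C\,\mathbb E_m\Delta_0$. Since $Q$ is Lipschitz and $1-d'^2/d^2\le2KL/d$, inequality (10) implies

$$M_mM_m^\top\preceq Q(\Lambda(m/D))+(\mathbb E_m\Delta)\,I,\qquad\Delta:=\|\theta\theta^\top-\Gamma\|+\frac{2KL}d\|\Gamma\|+C\Delta_0.$$

Let $\delta=\max_m\mathbb E_m\Delta$. By (7) and the monotonicity of $Q$, the plan $\pi$ is $\delta$-feasible. Doob's $L^2$ inequality, with (6) and (8), gives $\mathbb E\delta\le Cd^{-1/4}$. Lemma 8 provides a feasible plan $\pi'$ with

$$\mathbb EJ_s(\pi')\le\mathbb EJ_s(\pi)+Cd^{-1/4}\qquad\text{for all }s\le\tau.$$

**Step 5: Returning to the regret.** For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence $|r_*(\theta\theta^\top)-r_*(\Gamma)|\le C\|\theta\theta^\top-\Gamma\|^{1/2}$. By (6) and (8), the prior average of $\mathrm{Reg}_{\lfloor sD\rfloor}(\theta)/D$ is at least $\mathbb EJ_s(\pi)-Cd^{-1/4}$.

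Finally, (6) gives $\mathbb P(\theta\notin\Theta_d(\Gamma))\le Cd^{-1/2}$, and the regret is at most $CT\|\theta\|$. By Cauchy–Schwarz, parameters outside $\Theta_d(\Gamma)$ contribute at most $Cd^{-1/4}$ to that average. ∎

## C Computing the Value

### C.1 Proof of Proposition 5

For a given $\bar\lambda$, let $p(\lambda)$ denote the integrand. It is nonnegative and nonincreasing. Taking $z=0$ shows that it is bounded.

**Lower bound.** Given a feasible plan, take $\bar\lambda=\Lambda(\tau)$. Then $r(z)\le\bar r$ on $[0,\tau]$. At almost every time with $e>0$, we have $\Lambda>0$ and $e\le1-z^2/Q(\Lambda)$. At these times,

$$\bar r-r(z)\ge p(\Lambda)\,eF(z)=p(\Lambda)\dot\Lambda.$$

Integrating gives $J_\tau\ge\tau(r(S)-\bar r)+\int_0^{\bar\lambda}p$.

**Upper bound.** The case $\bar\lambda=0$ is achieved by the plan $(0,0)$. For $\bar\lambda>0$, let $\lambda_i=i\bar\lambda/m$ and use the following feasible plan.

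1. Use $(0,1)$ until $\Lambda=\lambda_1$.
2. For $i=1,\dots,m-1$, choose $z_i$ attaining $p(\lambda_i)$ to within $1/m$. Use $(z_i,1-z_i^2/Q(\lambda_i))$ until $\Lambda=\lambda_{i+1}$.
3. Use $(\sqrt{Q(\bar\lambda)},0)$ from then on.

The function $\bar r-r(z)$ is nonnegative. Since $p$ is nonincreasing, its integral over $[0,\infty)$ is at most $\int_0^{\bar\lambda}p+O(1/m)$. Let $m\to\infty$. ∎

### C.2 Proof of (3)

Here $r=\mu$ and $F=\mu'$. Taking $z=0$ gives $p\le2$. Also $S-\sqrt{Q(\bar\lambda)}\le1/(S\bar\lambda)$, and $\mu'\le3/\kappa_*$ on $[S-1,S]$ because $|\mu''|\le\mu'$. Hence, for $\bar\lambda\ge1/S$,

$$V_\tau(S^2)\le\frac{3\tau}{\kappa_*S\bar\lambda}+2\bar\lambda.$$

Choose $\bar\lambda=1/S+\sqrt{\tau/(S\kappa_*)}$. ∎

### C.3 The Linear Case

**Step 1: Formula (4).** Here $Q=\rho^2$ and $F=1$. Put $\beta=\rho(\bar\lambda)$ and $z=a\rho$. Then

$$p=\inf_{|a|<1}\frac{\beta-a\rho}{1-a^2}=\frac{\beta+\sqrt{\beta^2-\rho^2}}2.$$

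Indeed, for this value of $p$ we have $\beta-a\rho-p(1-a^2)=p\,(a-\rho/(2p))^2$.

Let $w=\sqrt{\beta^2-\rho^2}$, so that $\lambda=(1-\beta^2+w^2)^{-1}-1$. Integration by parts gives

$$\int_0^{\bar\lambda}w\,d\lambda=\int_0^\beta\lambda\,dw=\frac{\arcsin\beta}{\sqrt{1-\beta^2}}-\beta.$$

Since $\bar\lambda=\beta^2/(1-\beta^2)$, we obtain $\int_0^{\bar\lambda}p=\Phi(\beta)$.

**Step 2: The constant.** The power series of $\Phi$ has nonnegative coefficients and starts at $\beta^3$, and $\Phi(\beta)\to\infty$ as $\beta\to1$. The minimiser in (4) therefore solves $\Phi'(\beta)=\tau$. This defines a smooth increasing bijection between $\beta\in(0,1)$ and $\tau\in(0,\infty)$. Along it, $W'(\tau)=1-\beta$, and the AM–GM inequality gives

$$W(\tau)/\sqrt\tau\ge2\sqrt{(1-\beta)\Phi(\beta)}.\tag{11}$$

Taking the supremum shows that $\sup_\tau W(\tau)/\sqrt\tau\ge c_*$.

As $\beta\to1$, we have $(1-\beta)\Phi(\beta)\to1/4$. Inequality (11), together with the choice $1-\beta=1/(2\sqrt\tau)$ in (4), shows that $W(\tau)/\sqrt\tau\to1$ as $\tau\to\infty$. The ratio tends to $0$ as $\tau\to0$, because $W(\tau)\le\tau$. The right side of (11) exceeds $1.09$ at $\beta=0.967$.

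The ratio therefore has an interior maximum, where $2\tau W'(\tau)=W(\tau)$. This means $\tau(1-\beta)=\Phi(\beta)$, so (11) is an equality there. Hence $\sup_\tau W(\tau)/\sqrt\tau=c_*$. ∎

## D Proofs of Theorems 6 and 7

In this appendix $\theta$ is a vector in $\mathbb R^d$. Plans refer to the linear model with $\Gamma=1$, so feasibility reads $|z|\le\sqrt{1-e}\,\rho(\Lambda)$.

### D.1 Lower Bounds

Let $0<\alpha\le1/2$ and $\theta\in\Theta_d(1)$, and consider the bandit with parameter $\alpha\theta$. This parameter has norm at most one. The statistic $\alpha y_t$ has natural parameter $\langle\theta,x_t\rangle$ and cumulant function $\alpha^2z^2/2$. Proposition 9 applies with $D=d^2/\alpha^2$, and the regret is multiplied by $\alpha$. Thus, for all $s\le\tau$,

$$\sup_{\|\theta\|\le1}\mathrm{Reg}_{\lfloor sD\rfloor}(\theta)\ge d\sqrt D\,\big(\mathbb EJ_s(\pi')-Cd^{-1/4}\big).\tag{12}$$

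**Known horizon.** Let $\tau$ maximise $W(\tau)/\sqrt\tau$, and take $D=T/\tau$. This is allowed for large $T/d^2$. With $s=\tau$, inequality (12) gives the lower bound $(c_*-o(1))d\sqrt T$.

**Unknown horizon.** Every feasible plan satisfies

$$1-z\ge1-\frac{(1-e)+\rho(\Lambda)^2}2=\frac e2+\frac1{2(1+\Lambda)}.$$

By Fubini's theorem and the AM–GM inequality, for $\tau>1$,

$$\begin{aligned}\int_1^\tau\frac{J_s+1/2}{s^{3/2}}\,ds&\ge\int_1^\tau\left(\frac{1+\Lambda(s)}{2s^{3/2}}+\frac{s^{-1/2}-\tau^{-1/2}}{1+\Lambda(s)}\right)ds\\&\ge\sqrt2\int_1^\tau\sqrt{1-\sqrt{s/\tau}}\ \frac{ds}s\ \ge\ \sqrt2\,(\log\tau-2).\end{aligned}$$

Suppose that an algorithm has regret at most $c_d\,d\sqrt T$ for all $T$ and all $\|\theta\|\le1$. Then (12) with $\alpha=1/2$ gives $\mathbb EJ_s(\pi')\le c_d\sqrt s+Cd^{-1/4}$. Consequently,

$$c_d\log\tau+1+2Cd^{-1/4}\ge\sqrt2\,(\log\tau-2).$$

Letting $d\to\infty$ and then $\tau\to\infty$ gives $\liminf_d c_d\ge\sqrt2$. ∎

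### D.2 Two Tools for the Upper Bounds

The regret is zero if $\theta=0$. Assume that $S=\|\theta\|\in(0,1]$, and let $\bar\theta=\theta/S$.

**Sweeps.** Let $u$ be a unit vector, and complete it to an orthonormal basis $u,v_1,\dots,v_{d-1}$. Let $e\in[0,1]$ and $e'=e(d-1)/d$. A *sweep with direction $u$ and level $e$* plays the pairs

$$\sqrt{1-e'}\,u\pm\sqrt{e'}\,v_i,\qquad i=1,\dots,d-1.$$

It lasts $n=2(d-1)$ rounds. Each pair has regret $2S(1-\sqrt{1-e'}\langle u,\bar\theta\rangle)$.

The design matrix of a sweep has eigenvalue $w=ne/d$ on $u^\perp$, and eigenvalue $w'=n(1-e')\ge w$ on $u$. Take $\sum_ty_tx_t$, multiply its $u$-coordinate by $w/w'$, and add independent $N(0,w-w^2/w')$ noise to that coordinate. We call the result the *output*. Given the past, its law is $N(w\theta,wI)$, whatever the direction $u$.

**Lemma 10.** *Let $X=\sqrt\lambda\,\bar\theta+g$ with $g\sim N(0,I/d)$, and let $c=\langle X,\bar\theta\rangle/\|X\|$. As $d\to\infty$, in probability and uniformly over $\lambda\ge0$,*

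$$\frac{\|X\|^2}{1+\lambda}\to1,\qquad\frac{1-c}{1-\rho(\lambda)}\to1.$$

*Moreover, the three quantities $\frac{1+\|X\|^2}{1+\lambda}$, $\frac{1+\lambda}{1+\|X\|^2}$ and $(1+\lambda)(1-c)$ are at most $2+2\|g\|^2$.*

*Proof.* Let $g_1=\langle g,\bar\theta\rangle$. Then $g_1\to0$ and $\|g\|\to1$. The identity $\|X\|^2=\lambda+2\sqrt\lambda\,g_1+\|g\|^2$ gives the first limit. It follows that $c-\rho(\lambda)\to0$ uniformly. Since $1-c^2=(\|g\|^2-g_1^2)/\|X\|^2$ and $1-\rho^2=1/(1+\lambda)$, the second limit follows.

The first two bounds come from the triangle inequality. The third uses $1-c\le2$ and

$$1-c=\tfrac12\big\|X/\|X\|-\bar\theta\big\|^2\le2\|g\|^2/\lambda.\qquad∎$$

Every moment of $\|g\|$ is bounded uniformly in $d$. For quantities bounded by a polynomial in $\|g\|$, uniform convergence in probability therefore implies uniform convergence in every $L^p$. In particular,

$$\mathbb E(1-c)\le(1+o(1))(1-\rho(\lambda))\qquad\text{uniformly in }\lambda.\tag{13}$$

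### D.3 Upper Bound in Theorem 7

> **Algorithm 3: Unknown horizon**
>
> Set $h=\sqrt d$ and $B_0=0$. Draw $X_0\sim N(0,I/d)$. For $k=0,1,\dots$:
>
> 1. Set $e_k=\min(1,\|X_k\|^{-2})$ and $m_k=\lceil hd/(ne_k)\rceil$.
> 2. Perform $m_k$ sweeps with direction $X_k/\|X_k\|$ and level $hd/(nm_k)\le e_k$.
> 3. Add their outputs to $B_k$ to obtain $B_{k+1}$. Set $X_{k+1}=B_{k+1}/\sqrt{(k+1)hd}$.

**Step 1: One stage.** The increments of $B_k$ are independent with law $N(h\theta,hI)$. So $X_k$ has the law in Lemma 10 with $\lambda_k=k\omega$, where $\omega=hS^2/d\le1$. Stage $k$ lasts at most $(1+2/h)hd/e_k$ rounds.

Let $c_k$ be the cosine between $X_k$ and $\theta$, and let $a_k=\sqrt{1-e_k}$. Each pair in stage $k$ has regret at most $2S\gamma_k$, where

$$\gamma_k=(1-a_k)\big(1+\max(0,-c_k)\big)+a_k(1-c_k).$$

Put $A_k=1/((1+\lambda_k)e_k)$ and $Z_k=(1+\lambda_k)\gamma_k$. Write $\rho_k=\rho(\lambda_k)$. By Lemma 10, the following hold in probability, uniformly in $k$ and $\theta$:

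- $A_k\to1$, $a_k-\rho_k\to0$ and $c_k-\rho_k\to0$.
- Both $(1+\lambda_k)(1-a_k)$ and $(1+\lambda_k)(1-c_k)$ equal $1/(1+\rho_k)+o(1)$.

Hence $Z_k\to1$. The bounds in Lemma 10 then give $\sup_{k,\theta}\|A_k\|_{L^2}\to1$ and $\eta:=\sup_{k,\theta}\|Z_k-1\|_{L^6}\to0$.

**Step 2: Summing the stages.** One round costs at most $2$, so we may assume that $T$ is even. For any $\nu>0$, use $\gamma_k\le\nu+(\gamma_k-\nu)_+$ and $Shd=d^2\omega/S$ to get

$$\mathrm{Reg}_T\le S\nu T+\Big(1+\frac2h\Big)\frac{d^2}S\sum_{k\ge0}\omega\,\mathbb E\Big[A_k\big(Z_k-\nu(1+\lambda_k)\big)_+\Big].$$

Let $\varphi(x)=\sup_k\|(Z_k-x)_+\|_{L^2}$, a nonincreasing function. For $x\le2$, we have $\varphi(x)\le(1-x)_++\eta$. For $x>2$, the inequality $(Z-x)_+\le|Z-1|^3/(x-1)^2$ gives $\varphi(x)\le\eta^3/(x-1)^2$.

Since $1+\lambda_k\ge(k+1)\omega$,

$$\sum_{k\ge0}\omega\,\varphi(\nu(1+\lambda_k))\le\frac1\nu\int_0^\infty\varphi\le\frac1\nu\Big(\frac12+2\eta+\eta^3\Big).$$

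By Cauchy–Schwarz, $\mathrm{Reg}_T\le S\nu T+(1+o(1))d^2/(2S\nu)$. Choosing $\nu=d/(S\sqrt{2T})$ gives $(\sqrt2+o(1))d\sqrt T$, uniformly in $T$ and $\theta$. ∎

### D.4 Upper Bound in Theorem 6

Fix $\varepsilon\in(0,1/4)$, and let $T\ge d^2$ with $d$ large. Put $\sigma=S\sqrt T/d$. Every algorithm has regret at most $2ST=2\sigma d\sqrt T$, so we may assume that $\sigma\ge\varepsilon$. The algorithm has three phases. All $o(1)$ terms below are uniform in $T$ and $\theta$.

**Step 1: A rough estimate of the norm.** Run Algorithm 3 for $T_1=\lceil\varepsilon T\rceil$ rounds. This costs at most $2d\sqrt{T_1}$. Set

$$\tilde\sigma=\frac{\sqrt T}{dT_1}\sum_{t\le T_1}y_t=\sigma-\frac{\sqrt T}{dT_1}\sum_{t\le T_1}(S-\langle\theta,x_t\rangle)+\xi.$$

The last sum is nonnegative with mean at most $2d\sqrt{T_1}$. The noise $\xi$ is centred with variance at most $1/(\varepsilon d^2)$. Hence $\mathbb E|\tilde\sigma-\sigma|\le3/\sqrt\varepsilon$.

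The event $\mathcal E=\{\tilde\sigma\le2\sigma+1\}$ fails with probability at most $1/(\varepsilon d^2(1+\sigma)^2)$. Its failure therefore contributes $o(d\sqrt T)$ to the regret.

**Step 2: A sharp estimate of the norm.** Play each standard basis vector

$$m=\left\lceil\frac{\varepsilon T}{d\max(1,\tilde\sigma)}\right\rceil$$

times. Since $\sigma/\max(1,\tilde\sigma)\le1+|\tilde\sigma-\sigma|$, the expected regret of this phase is at most $2d+(2\varepsilon+6\sqrt\varepsilon)d\sqrt T$. The first two phases together take fewer than $T$ rounds.

Let $X$ be $\sqrt{m/d}$ times the vector of mean outcomes. Given the first phase, $X$ has the law in Lemma 10 with $\lambda=mS^2/d$. On $\mathcal E$,

$$\lambda\ge\frac{\varepsilon\sigma^2}{2\sigma+1}\ge\frac{\varepsilon^3}2.$$

Set $\hat\lambda=\max(\|X\|^2-1,\varepsilon^3/2)$ and $\hat S^2=d\hat\lambda/m$. Let $\gamma=S^2/\hat S^2=\lambda/\hat\lambda$. By Lemma 10, on $\mathcal E$ we have $\gamma\to1$ in probability, and both $\gamma$ and $1/\gamma$ are at most $C_\varepsilon(1+\|g\|^2)$. Therefore

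$$\mathbb E\big[\mathbf 1_{\mathcal E}\max(\gamma,1/\gamma)^{1/2}\big]\le1+o(1).\tag{14}$$

**Step 3: Executing the plan.** Let $D=d^2/\hat S^2$ and $\tau=T/D$. Choose a feasible plan with $J_\tau<(c_*+\varepsilon)\sqrt\tau$. Each plan satisfies this on an open set of values of $\tau$. Countably many plans therefore suffice, and the choice can be made measurable.

Discard the earlier data and perform one sweep at level $1$. Then perform sweeps $k=1,2,\dots$ until the horizon. The level $e_k$ is the average of $e(\cdot)$ over $I_k=[(k-1)n/D,kn/D]$. The direction is the normalised sum of the previous outputs of this phase.

Given $\hat S$, the levels are deterministic. After rescaling, the sum used in sweep $k$ has the law in Lemma 10, with parameter

$$\frac{nS^2}{d^2}\Big(1+\sum_{i<k}e_i\Big)\ge\gamma\,\Lambda(kn/D).$$

For $a\in[0,1]$, write $1-ac=(1-a)+a(1-c)$ and apply (13). By concavity of the square root, sweep $k$ then has expected regret at most

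$$(1+o(1))\,SD\int_{I_k}\Big(1-\sqrt{1-e(s)}\,\rho(\gamma\Lambda(s))\Big)ds.$$

Both $\rho(\lambda)$ and $\lambda(1-\rho(\lambda))=\rho^2/(1+\rho)$ are increasing. Hence

$$1-\rho(\gamma\lambda)\le\max(1,1/\gamma)\,(1-\rho(\lambda)).$$

By feasibility, the integrand is at most $\max(1,1/\gamma)(1-z(s))$.

The initial sweep and a final incomplete sweep cost at most $8d$ in total. Since $S\sqrt D=d\sqrt\gamma$, the regret of this phase given $\hat S$ is at most

$$8d+(1+o(1))\max(\gamma,1/\gamma)^{1/2}\,(c_*+\varepsilon)\,d\sqrt T.$$

**Step 4: Combining the phases.** By (14), the total regret is at most

$$\big(c_*+3\varepsilon+8\sqrt\varepsilon+o(1)\big)\,d\sqrt T.$$

Letting $d\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
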